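# A Short Proof of Existence for Systems of Generalized Implicit Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Al-Homidan, Ansari and Schaible stated existence theorems for coercive systems of generalized implicit vector variational inequalities with an arbitrary index set and variable ordering cones. We give a short proof, from the theorems of Brouwer and Tychonoff, of their theorem for lower semicontinuous convex-valued maps. The same argument proves their theorem on weak solutions for pseudomonotone hemicontinuous families, without passing through a Minty problem. Two of their hypotheses are degenerate as printed, so we use weaker, nondegenerate ones. After this change, their theorem on strong solutions needs continuity in the operator variable, and their theorem on the Minty problem needs a different coercivity condition. We prove these amended versions and give counterexamples to the unamended ones.

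**Keywords** Systems of generalized implicit vector variational inequalities · Existence of solutions · Lower semicontinuity · Pseudomonotonicity · Brouwer's theorem

## 1 Introduction

Systems of vector variational inequalities arise as optimality conditions for Nash equilibrium problems with vector payoffs; see [1] and its references. Al-Homidan, Ansari and Schaible [2] studied implicit systems of this kind and stated four existence theorems. We take as their main result Theorem 5.1, which gives a solution of the most demanding type under lower semicontinuity. Their Theorems 5.2–5.4 concern pseudomonotone families. Related problems with moving constraints are treated in [3, 4].

The proofs in [2] leave the topological work to a maximal element theorem of Lin and Ansari [5, Corollary 4.4]. Theorems of that kind for arbitrary families were developed within the theory of majorized maps [6, 7]. Another line of work starts from Peleg's extension of the KKM lemma to products of simplices [8] and continues in [9, 10]. In the pseudomonotone case, [2] adds a second layer: a Minty problem is solved using two families of multivalued maps, and its solution is then transferred to the original problem.

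In this paper, the topological work consists of two finite subcovers and one explicit self-map of a polytope. No majorization, selection theorem, KKM theorem or infinite-dimensional fixed point theorem is used. The second layer also disappears. The reason is that a point violating the inequality at $x$ need not keep violating it near $x$: it is enough that some point on the segment leading to it does. This allows us to treat the pseudomonotone problem directly, with one family of maps.

The ingredients are classical. The self-map is that of Nash [11], with distances in place of payoff gains, and the finite-dimensional step is essentially Peleg's lemma. Adjoining finitely many points to a coercivity set is a standard device; see, for example, [12]. The segment condition is a variant of Tian's transfer conditions [13]. The computation that verifies it is Minty's [14], in the vector form of [15] and [2, Lemma 5.2]. Our contribution is the shorter route, together with the corrections to [2].

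Section 2 formulates the problems. Section 3 proves the one lemma that we need. Section 4 proves the existence theorems and compares them with the printed statements.

## 2 Formulations

Let $I$ be an arbitrary nonempty index set. For $i\in I$, let $K_i$ be a nonempty convex subset of a real Hausdorff topological vector space $X_i$, and give $K=\prod_{i\in I}K_i$ the product topology. Let $Y_i$ be a real topological vector space. Let $D_i$ be a nonempty subset of the operator space $L(X_i,Y_i)$, with any topology. The remaining data are:

- a multivalued map $F_i:K\to2^{D_i}$ with nonempty values;
- a function $\psi_i:D_i\times K_i\times K_i\to Y_i$;
- for each $x\in K$, a closed convex cone $C_i(x)\ne Y_i$ with nonempty interior.

The theorems of [2] print the range of $F_i$ as $2^{K_i}$. It must be $2^{D_i}$, as in [2, Definition 5.2], for the expressions below to be defined.

For $a,b\in Y_i$, write
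$$a\le_x b \iff b-a\in C_i(x),\qquad a<_x b\iff b-a\in\operatorname{int}C_i(x).$$
The set $\operatorname{int}C_i(x)$ is convex and is stable under positive multiples and under addition of $C_i(x)$. It does not contain $0$. In particular, $a\le_x b<_x0$ implies $a<_x0$.

We keep the numbering of the problems in [2]. Each asks for $\bar x\in K$ such that the stated condition holds for every $i\in I$.

**Problem P1** (general solution) $\psi_i(u,\bar x_i,y)\not<_{\bar x}0$ for all $u\in F_i(\bar x)$ and all $y\in K_i$.

**Problem P2** (strong solution) There is $u\in F_i(\bar x)$ with $\psi_i(u,\bar x_i,y)\not<_{\bar x}0$ for all $y\in K_i$.

**Problem P3** (weak solution) For each $y\in K_i$, there is $u\in F_i(\bar x)$ with $\psi_i(u,\bar x_i,y)\not<_{\bar x}0$.

**Problem P4** (Minty problem) $\psi_i(v,x_i,\bar x_i)\not>_{\bar x}0$ for all $x\in K$ and all $v\in F_i(x)$.

Solutions of P1 solve P2, and solutions of P2 solve P3. The following two assumptions occur in all four existence theorems of [2].

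**(W)** For each $i$, the map $x\mapsto Y_i\setminus(-\operatorname{int}C_i(x))$ has a closed graph. Equivalently, the sets $\{(x,a):a<_x0\}$ and $\{(x,a):a>_x0\}$ are open in $K\times Y_i$.

**(C)** There are a compact set $M\subseteq K$ and nonempty compact convex sets $N_i\subseteq K_i$ with the following property. For each $x\in K\setminus M$, there are $i\in I$ and $y\in N_i$ such that $\psi_i(u,x_i,y)<_x0$ for all $u\in F_i(x)$.

## 3 Preliminaries

We use three standard facts.

- A product of compact spaces is compact (Tychonoff).
- A finite-dimensional Hausdorff topological vector space has the Euclidean topology.
- A continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point (Brouwer).

**Lemma 3.1** *For each $i\in I$, let $P_i:K\to2^{K_i}$ be a multivalued map, possibly with empty values. Assume the following.*

(a) *For all $i$ and $x$, the set $P_i(x)$ is convex and does not contain $x_i$.*

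(b) *If $y\in P_i(x)$, then some point $w$ of the segment $[x_i,y]$ belongs to $P_i(x')$ for all $x'$ in a neighborhood of $x$.*

(c) *There are a compact set $M\subseteq K$ and nonempty compact convex sets $N_i\subseteq K_i$ such that, for each $x\in K\setminus M$, some $P_i(x)$ meets $N_i$.*

*Then there is $\bar x\in K$ with $P_i(\bar x)=\emptyset$ for all $i\in I$.*

*Proof* Suppose not. For $w\in K_i$, let $U(i,w)$ be the interior in $K$ of $\{x:w\in P_i(x)\}$. By (b), these sets cover $K$. Choose finitely many that cover $M$, and let $L_i$ be the convex hull of $N_i$ and of the points $w$ for which $U(i,w)$ was chosen. Adjoining one point to a compact convex set $N$ gives a convex hull that is a continuous image of $N\times[0,1]$. Hence each $L_i$ is compact, and so is $L=\prod_iL_i$.

Every $x\in L$ lies in some $U(i,w)$ with $w\in L_i$. For $x\in M$, this holds by construction. For $x\notin M$, take $y\in P_i(x)\cap N_i$ and apply (b), noting that $[x_i,y]\subseteq L_i$. Thus there are finite sets $A_i\subseteq L_i$, all but finitely many of them empty, such that the sets $U(i,w)$ with $w\in A_i$ cover $L$.

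Fix $z\in L$ and put $\Delta=\prod_i\operatorname{co}(A_i\cup\{z_i\})\subseteq L$. All but finitely many factors are single points, so $\Delta$ is a finite-dimensional polytope. Fix a norm on its span. For $w\in A_i$ and $x\in\Delta$, set
$$d_{i,w}(x)=\min\{1,\operatorname{dist}(x,\Delta\setminus U(i,w))\},$$
where the distance to $\emptyset$ is $+\infty$. This function is continuous, and it is positive exactly on $\Delta\cap U(i,w)$. The formula
$$T(x)_i=\frac{x_i+\sum_{w\in A_i}d_{i,w}(x)\,w}{1+\sum_{w\in A_i}d_{i,w}(x)}$$
defines a continuous map $T:\Delta\to\Delta$. Let $x$ be a fixed point. Then
$$\Big(\sum_{w\in A_i}d_{i,w}(x)\Big)x_i=\sum_{w\in A_i}d_{i,w}(x)\,w\qquad\text{for all } i\in I.$$
Since the sets $U(i,w)$ with $w\in A_i$ cover $\Delta$, the coefficient on the left is positive for some $i$. For this $i$, the point $x_i$ is a convex combination of points $w$ with $d_{i,w}(x)>0$. All of these belong to $P_i(x)$, which contradicts (a). □

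**Remark 3.1** When $w=y$ can always be taken in (b), the statement is the known one quoted in [2, Theorem 3.1], with $P_i=Q_i$. The freedom to move along the segment is used in Theorem 4.2.

## 4 Existence Results

Lower semicontinuity of $F_i$ means that, if $F_i(x)$ meets an open set $V$, then so does $F_i(x')$ for all $x'$ near $x$. This follows from the formulation by nets used in [2]. The first theorem contains [2, Theorem 5.1].

**Theorem 4.1** *Assume* (W) *and* (C). *For each $i\in I$, let $F_i$ be lower semicontinuous with nonempty convex values, and assume the following.*

(i) *For all $x\in K$, $u',u''\in F_i(x)$, $y',y''\in K_i$ and $\alpha\in[0,1]$, the vector*
$$\psi_i\big(\alpha u'+(1-\alpha)u'',\,x_i,\,\alpha y'+(1-\alpha)y''\big)$$
*is $\le_x$ at least one of $\psi_i(u',x_i,y')$ and $\psi_i(u'',x_i,y'')$.*

(ii) *$\psi_i(u,x_i,x_i)\not<_x0$ for all $x\in K$ and $u\in F_i(x)$.*

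(iii) *For each $y\in K_i$, the function $\psi_i(\cdot,\cdot,y)$ is continuous on $D_i\times K_i$.*

*Then Problem* P1 *has a solution.*

*Proof* As in [2], put
$$P_i(x)=\{y\in K_i:\psi_i(u,x_i,y)<_x0\text{ for some }u\in F_i(x)\}.$$
This set is convex by (i) and the convexity of $F_i(x)$, and it omits $x_i$ by (ii). Condition (c) of Lemma 3.1 follows from (C).

Let $y\in P_i(x)$, with witness $u$. By (iii) and (W), there are open neighborhoods $U$ of $x$ and $V$ of $u$ such that $\psi_i(u',x_i',y)<_{x'}0$ for all $(x',u')\in U\times V$. For $x'$ near $x$, the set $F_i(x')$ meets $V$, so $y\in P_i(x')$. Thus (b) holds with $w=y$. Lemma 3.1 gives a point at which all $P_i$ are empty, and this point solves P1. □

**Remark 4.1** In [2, Definition 5.2], condition (i) is printed with $<_x$ in place of $\le_x$. Taking $u'=u''$ and $y'=y''$ then gives $0\in\operatorname{int}C_i(x)$, which is impossible. The same happens with the convexity hypothesis of [2, Theorem 5.2]. Read literally, Theorems 5.1 and 5.2 of [2] are therefore vacuous. Our proof does not use this fact. Condition (i) is weaker than the printed one, and Example 4.1 shows that it can be satisfied.

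We turn to pseudomonotone families. Put $\mathcal C_i=\bigcap_{x\in K}C_i(x)$. A function $h:K_i\to Y_i$ is *$\mathcal C_i$-convex* if
$$\alpha h(y')+(1-\alpha)h(y'')-h(\alpha y'+(1-\alpha)y'')\in\mathcal C_i$$
for all $y',y''\in K_i$ and $\alpha\in[0,1]$.

**Definition 4.1** (See [2]) The family $\{F_i\}_{i\in I}$ is called:

(i) *generalized pseudomonotone* if, for all $i$ and all $x,x'\in K$,
$$\exists v\in F_i(x'):\ \psi_i(v,x_i',x_i)>_x0\quad\Longrightarrow\quad\forall u\in F_i(x):\ \psi_i(u,x_i,x_i')<_x0;$$

(ii) *generalized hemicontinuous* if, for all $i$ and all $x,x'\in K$, the multivalued map $\alpha\mapsto\psi_i(F_i(x+\alpha(x'-x)),x_i,x_i')$ is upper semicontinuous at $0^+$;

(iii) *$\mathcal H$-hemicontinuous*, when the $X_i$ and $Y_i$ are Banach spaces and the $D_i$ carry the operator norm, if the $F_i$ are compact-valued and $F_i(x+\alpha(x'-x))\to F_i(x)$ in the Hausdorff metric as $\alpha\to0^+$, for all $i$ and all $x,x'\in K$.

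Part (i) is the contrapositive of [2, Definition 5.1(ii)]. Parts (A) and (B) of the next theorem correspond to Theorems 5.3 and 5.4 of [2].

**Theorem 4.2** *Assume* (W) *and* (C), *and let $\{F_i\}_{i\in I}$ be generalized pseudomonotone. For each $i\in I$, assume the following.*

(i) *$\psi_i(u,x_i,\cdot)$ is $\mathcal C_i$-convex for all $x\in K$ and $u\in F_i(x)$.*

(ii) *$\psi_i(u,p+\alpha(y-p),y)=(1-\alpha)\psi_i(u,p,y)$ for all $u\in D_i$, $p,y\in K_i$ and $\alpha\in[0,1]$.*

(iii) *$\psi_i$ is continuous in its third argument.*

*Then the following hold.*

(A) *If the family is generalized hemicontinuous, then Problem* P3 *has a solution.*

(B) *If the family is $\mathcal H$-hemicontinuous and each $\psi_i$ is continuous in its first argument, then Problem* P1, *and hence Problem* P2, *has a solution.*

*Proof* We apply Lemma 3.1 to
$$Q_i(x)=\{y\in K_i:\psi_i(u,x_i,y)<_x0\text{ for all }u\in F_i(x)\}.$$
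Taking $\alpha=1$ in (ii) gives $\psi_i(u,y,y)=0$. Together with (i), this proves (a). Condition (c) is (C).

To check (b), fix $i$, $x\in K$ and $y\in K_i$. Let $x^\alpha$ be $x$ with its $i$th coordinate replaced by $w=x_i+\alpha(y-x_i)$. Suppose that
$$\psi_i(v,x_i,y)<_x0\quad\text{for some }\alpha\in(0,1)\text{ and some }v\in F_i(x^\alpha).\tag{1}$$
By (i) and (ii),
$$\begin{aligned}0=\psi_i(v,w,w)&\le_x\alpha\psi_i(v,w,y)+(1-\alpha)\psi_i(v,w,x_i)\\&=(1-\alpha)\big[\alpha\psi_i(v,x_i,y)+\psi_i(v,w,x_i)\big].\end{aligned}$$
Hence $\psi_i(v,w,x_i)>_x0$. By (iii) and (W), we have $\psi_i(v,w,x_i')>_{x'}0$ for all $x'$ near $x$. Pseudomonotonicity, applied to $x'$ and $x^\alpha$, now gives
$$w\in Q_i(x')\quad\text{for all }x'\text{ near }x.\tag{2}$$

(A) If $y\in Q_i(x)$, then $\psi_i(F_i(x),x_i,y)$ lies in the open set $-\operatorname{int}C_i(x)$. Hemicontinuity along the segment from $x$ to $x^1$ gives (1). So (b) holds, and the point supplied by Lemma 3.1 solves P3.

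(B) Here (1) follows as soon as $\psi_i(u,x_i,y)<_x0$ for a single $u\in F_i(x)$. Indeed, the distance from $u$ to $F_i(x^\alpha)$ tends to zero as $\alpha\to0^+$, and $\psi_i(\cdot,x_i,y)$ is continuous. So (b) holds again, and there is $\bar x$ with all $Q_i(\bar x)$ empty. If $\bar x$ did not solve P1, then (1) would hold at $\bar x$ for some $i$ and $y$. By (2), $Q_i(\bar x)$ would be nonempty. □

**Remark 4.2** In [2], the identity (ii) is required with an arbitrary third argument $z$ in place of $y$. Taking $\alpha=1$ then forces $\psi_i\equiv0$, so Theorems 5.3 and 5.4 of [2] hold trivially as printed. The proofs there use only the case $z=y$, which we have kept. They also use $\mathcal C_i$-convexity in the usual sense given above. The further assumption $\psi_i(u,x_i,x_i)\in\mathcal C_i$ made in [2] follows from (ii).

The next example shows that Theorems 4.1 and 4.2 each imply Brouwer's theorem, so that the fixed point tool we use is no stronger than the conclusion. In all the examples, $I$ is a singleton.

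**Example 4.1** Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $g:K\to K$ be continuous. Take $Y=\mathbb R^n\times\mathbb R$, $F\equiv\{0\}$ and
$$\psi(u,x,y)=(y-x,0),\qquad C(x)=\{(z,t):\langle x-g(x),z\rangle+t\ge0\}.$$
The function $\psi$ is affine in $y$ and antisymmetric in $(x,y)$, and any two vectors are comparable under $\le_x$. All the hypotheses of both theorems hold, with $M=K$. A solution satisfies $\langle\bar x-g(\bar x),y-\bar x\rangle\ge0$ for all $y\in K$. Taking $y=g(\bar x)$ gives $g(\bar x)=\bar x$.

Continuity in the first argument appears in [2, Lemma 5.3], but not in [2, Theorem 5.4], whose proof invokes that lemma. It cannot be dropped from Theorem 4.2(B).

**Example 4.2** Take $K=[-1,1]$, $Y=D=\mathbb R$, $C\equiv[0,\infty)$, $F(x)=\{x\}$ and $\psi(u,x,y)=\sigma(u)(y-x)$. Here $\sigma(u)=1$ for $u\ge0$ and $\sigma(u)=-1$ for $u<0$. Since $\sigma$ is nondecreasing, $F$ is generalized pseudomonotone. The remaining hypotheses of Theorem 4.2(B) also hold, apart from continuity in $u$. Even P3 has no solution: take $y=-1$ if $x\ge0$, and $y=1$ if $x<0$.

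It remains to consider [2, Theorem 5.2], which concerns P4. Once its convexity hypothesis is made nondegenerate, (C) has to be replaced by a coercivity condition for P4 itself.

**Theorem 4.3** *Assume* (W), *and let $\{F_i\}_{i\in I}$ be generalized pseudomonotone. Assume also the following.*

(i) *For each $i$, condition* (i) *of Theorem* 4.1 *holds whenever $u'=u''$, and condition* (ii) *of that theorem holds.*

(ii) *Each $\psi_i$ is continuous in its third argument.*

(iii) *There are a compact set $M\subseteq K$ and nonempty compact convex sets $N_i\subseteq K_i$ such that, for each $x\in K\setminus M$, some $N_i$ meets*
$$R_i(x)=\{x_i' : x'\in K,\ \psi_i(v,x_i',x_i)>_x0\text{ for some }v\in F_i(x')\}.$$

*Then Problem* P4 *has a solution.*

*Proof* Let $Q_i$ be as in the preceding proof. By (i), $Q_i(x)$ is convex and omits $x_i$. By pseudomonotonicity, it contains $R_i(x)$. Hence $x_i\notin\operatorname{co}R_i(x)$. By (ii) and (W), each point of $R_i(x)$ remains in $R_i(x'')$ for $x''$ near $x$. Intersecting finitely many neighborhoods gives the same property for $\operatorname{co}R_i$. Lemma 3.1, applied to the maps $\operatorname{co}R_i$, gives a solution of P4. □

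The proof of [2, Theorem 5.2] needs (iii), but only (C) is assumed there. The following example shows that (C) is not enough.

**Example 4.3** Take $K=\mathbb R^2$, $Y=\mathbb R$, $C\equiv[0,\infty)$, $F\equiv\{0\}$ and $\psi(u,x,y)=f(x,y)$, where, for $x=(s,t)$ and $y=(p,q)$,
$$f(x,y)=\begin{cases}s-p+(-1)^{\lfloor s\rfloor}sq,&t=0,\\ \min\{0,\,t(q-t)\},&t\ne0.\end{cases}$$
Each $f(x,\cdot)$ is continuous and quasiconvex, and $f(x,x)=0$. Thus (W) and conditions (i) and (ii) of Theorem 4.3 hold.

Suppose $f(y,x)>0$. Then $q=0$. If $t\neq0$, we get $f(x,y)=-t^2<0$. If $t=0$, we get $f(x,y)=s-p=-f(y,x)<0$. So $F$ is generalized pseudomonotone.

Condition (C) holds with $M=\{(0,0)\}$ and $N=\{0\}\times[-2,2]$. For $t\ne0$, use $y=(0,0)$. For $t=0$ and $s\ne0$, the points $y=(0,\pm2)$ give the values $3s$ and $-s$, one of which is negative.

A solution $(s,t)$ of P4 would satisfy
$$f((n,0),(s,t))=n-s+(-1)^nnt\le0$$
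for every positive integer $n$. Divide by $n$ and let $n\to\infty$, first through even and then through odd values. This gives $1+t\le0$ and $1-t\le0$, which is impossible.

## 5 Conclusions

Theorems 5.1 and 5.3 of [2] follow from one application of Brouwer's theorem to an explicit map. They hold for an arbitrary index set, under the original continuity and coercivity assumptions, and with the two degenerate hypotheses weakened. In the pseudomonotone case, the segment condition of Lemma 3.1 removes the need to solve a Minty problem first.

The other two existence theorems of [2] do not survive the weakening unchanged. Theorem 5.4 holds, and even yields a general solution, when the $\psi_i$ are continuous in the operator variable. Theorem 5.2 holds when coercivity is imposed on the Minty problem.
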